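\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\ring}{\mathcal{P}}
\newcommand{\ideal}[1]{\langle #1\rangle}
\newcommand{\Span}[1]{\mathrm{span}(#1)}
\newcommand{\videal}[1]{\mathcal{I}(#1)}
\newcommand{\gn}{\mathfrak{n}_{\mathrm{g},X}}
\newcommand{\pre}{\mathrm{pre}}

\title{Short proofs of the scaling consistency and validity\\ of gradient normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

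\begin{document}
\maketitle

\begin{abstract}
Vanishing component analysis (VCA) computes approximate generators of the vanishing ideal of a finite point set. Kera and Hasegawa proved that VCA becomes consistent under scaling of the points when polynomials are normalized by their gradients, and that this normalization is valid although it is only a semi-norm. We give short, self-contained proofs of both theorems. Each round of the algorithm is determined by one space of polynomials and two bilinear forms. Scaling consistency then follows from the single substitution $h(\bm{x})\mapsto\alpha h(\bm{x}/\alpha)$, without comparing any intermediate matrices. Validity follows from Euler's identity. The proofs allow singular normalization matrices, repeated eigenvalues, and arbitrary initial constants, and the consistency argument applies unchanged to translations and rotations.
\end{abstract}

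\section{Introduction}
The polynomial equations satisfied by a finite set $X\subset\bR^n$ form its vanishing ideal,
\begin{align}
\videal{X}=\{g\in\bR[x_1,\ldots,x_n]\mid g(\bm{x})=0\text{ for all }\bm{x}\in X\}.
\end{align}
For noisy points, one asks instead for polynomials whose values on $X$ have norm at most a threshold $\epsilon$. Vanishing component analysis (VCA; \citealp{livni2013vanishing}) finds such polynomials without a term order. Any polynomial passes this test after multiplication by a small scalar, so a normalization is needed \citep{kera2019spurious}. \citet{kera2020gradient,kera2021monomial} imposed the condition $\sum_{\bm{x}\in X}\|\nabla g(\bm{x})\|_2^2=1$ and established two theorems about it.\footnote{They are Theorems~4.5 and~3.6 in the version of \citet{kera2021monomial} whose numbering we follow. Another arXiv version numbers them 5.6 and~4.4 and includes translations in the former; that case is covered in Section~\ref{sec:similarity}.} The main one is \textit{scaling consistency}: the inputs $(X,\epsilon)$ and $(\alpha X,|\alpha|\epsilon)$ lead to the same output, up to an explicit rescaling of the homogeneous parts. The other is \textit{validity}: a non-constant polynomial whose gradient vanishes on $X$, and which therefore cannot be normalized, is redundant.

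Their proof of scaling consistency follows two computations side by side. It introduces a family of relations between polynomials, called $(t,\alpha)$-degree-wise identity. Three lemmas (4.4, 4.7, and 4.8) then determine the power of $\alpha$ acquired by the candidate polynomials, a pseudo-inverse, the projection coefficients, two Gram matrices, and the eigenvectors. Analogous theorems for border bases were obtained by \citet{kera2022border}, also by comparing matrices, and by \citet{kera2025gradient}. The proof of validity takes three more lemmas (3.3--3.5) and rests on a division by the partial derivatives, one variable at a time.

In this study, we remove the matrices \textit{before} comparing the two computations. Lemma~\ref{lem:round} describes a round of VCA by a space $W_t$ and two bilinear forms, one for values and one for gradients. The different powers of $\alpha$ in the earlier proof come from the spanning lists that represent $W_t$, and they do not affect the space itself. We keep the induction over rounds, but its step now needs only the chain rule. For validity, Euler's identity replaces the division. We use no result of the papers above.

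Both ingredients have classical precedents. On a fixed space of polynomials, the eigenvalue problem for these two forms is the fitting method of \citet{taubin1991estimation}, whose well-known invariance under similarities is the one-round model of our argument. Our use of Euler's identity is an affine version of the standard proof that $I^{(2)}\subset\ideal{x_1,\ldots,x_n}I$ for a homogeneous ideal $I$ in characteristic zero; see \citet[Fact~1.2]{harbourne2013symbolic}.

\paragraph{Organization of the paper.}
Section~\ref{sec:preliminaries} recalls the algorithm and proves the one lemma that we need. Validity is proved in Section~\ref{sec:validity} and scaling consistency in Section~\ref{sec:consistency}. Section~\ref{sec:further} contains supplements on which neither proof depends.

\section{Preliminaries}\label{sec:preliminaries}
\subsection{Basic definitions and notations}
Let $\ring=\bR[x_1,\ldots,x_n]$ and $X=\{\bm{x}_1,\ldots,\bm{x}_m\}\subset\bR^n$ with $m\ge1$. For $H\subset\ring$, we write $H_{\le t}$ for the elements of degree at most $t$, $\Span{H}$ for the real span, and $\ideal{H}$ for the generated ideal. For $h\in\ring$, the vector $h(X)\in\bR^m$ lists the values $h(\bm{x}_i)$, and $\gn(h)\in\bR^{mn}$ stacks the gradients $\nabla h(\bm{x}_i)$. For a list $H=\{h_1,\ldots,h_r\}$, the matrices $H(X)$ and $\gn(H)$ have these vectors as columns. We put $H\bm{v}=\sum_j v_jh_j$ for $\bm{v}\in\bR^r$, and multiply $H$ by a matrix column by column.

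\begin{definition}
The \textbf{value form} and the \textbf{gradient form} of $X$ are
\begin{align}
(h,w)_X=\sum_{\bm{x}\in X}h(\bm{x})w(\bm{x})
\quad\text{and}\quad
[h,w]_X=\sum_{\bm{x}\in X}\nabla h(\bm{x})^{\top}\nabla w(\bm{x}).
\end{align}
\end{definition}
Multiplying the gradient form by a fixed positive constant, such as $1/m$, changes none of the arguments below.

\subsection{The gradient-normalized VCA}
\begin{algorithm}[\citealp{kera2021monomial}]\label{alg:vca}
The input is $X$ and a threshold $\epsilon\ge0$. Let $F_0$ consist of an arbitrary nonzero constant, and let $G_0=\emptyset$. Write $F^t=F_0\cup\cdots\cup F_t$ and $G^t=G_0\cup\cdots\cup G_t$. Round $t=1,2,\ldots$ has three steps.
\begin{enumerate}
\item[\textbf{S1}] Let $C_1^{\pre}=\{x_1,\ldots,x_n\}$, and let $C_t^{\pre}=\{pq\mid p\in F_1,\ q\in F_{t-1}\}$ for $t\ge2$. Put
\begin{align}
C_t=C_t^{\pre}-F^{t-1}F^{t-1}(X)^{\dagger}C_t^{\pre}(X),
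\end{align}
where $\dagger$ is the pseudo-inverse.
\item[\textbf{S2}] With $N=\gn(C_t)^{\top}\gn(C_t)$, choose a maximal family of pairs $(\lambda_i,\bm{v}_i)$ such that
\begin{align}\label{eq:gep}
C_t(X)^{\top}C_t(X)\bm{v}_i=\lambda_iN\bm{v}_i,\qquad \bm{v}_i^{\top}N\bm{v}_j=\delta_{ij}.
\end{align}
\item[\textbf{S3}] Put $h_i=C_t\bm{v}_i$ into $F_t$ if $\sqrt{\lambda_i}>\epsilon$, and into $G_t$ otherwise. If $F_t=\emptyset$, stop and return $(F,G)=(F^t,G^t)$.
\end{enumerate}
\end{algorithm}

\begin{remark}
For invertible $N$, step \textbf{S2} is a full generalized eigendecomposition. For singular $N$, it expresses the convention of Kera and Hasegawa that only normalizable eigenvectors are kept. In both cases the step involves choices, at least of signs. A \textbf{run} is a sequence $(F_t,G_t)_{t\ge1}$ obtained from admissible choices. The polynomials produced in round $t$ are non-constant and have degree at most $t$.
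\end{remark}

A round can be described without matrices as follows.

\begin{lemma}\label{lem:round}
The vectors $f(X)$, $f\in F^t$, are nonzero and pairwise orthogonal, and $\Span{C_t}$ equals
\begin{align}\label{eq:space}
W_t=\{h\in\Span{C_t^{\pre}\cup F^{t-1}}\mid (h,f)_X=0\text{ for all }f\in F^{t-1}\}.
\end{align}
The families $(\lambda_i,h_i)$ that round $t$ can produce are exactly the maximal ones satisfying
\begin{align}\label{eq:forms}
h_i\in W_t,\qquad (h_i,w)_X=\lambda_i[h_i,w]_X\ \text{ for all }w\in W_t,\qquad [h_i,h_j]_X=\delta_{ij}.
\end{align}
\end{lemma}
\begin{proof}
Testing the first equation in \eqref{eq:gep} against all vectors $\bm{u}$, with $w=C_t\bm{u}$, shows that \eqref{eq:gep} is \eqref{eq:forms} with $\Span{C_t}$ in place of $W_t$. In particular, $(h_i,h_j)_X=\lambda_i\delta_{ij}$. Step \textbf{S1} subtracts from each evaluation vector its orthogonal projection onto $\Span{F^{t-1}(X)}$, so $C_t\subset W_t$. These facts hold in every round, and $\lambda_i>0$ for $h_i\in F_t$, which proves the claim about the vectors $f(X)$. Finally, any $h\in W_t$ is $c+f$ with $c\in\Span{C_t}$ and $f\in\Span{F^{t-1}}$. Then $f=h-c\in W_t$, so $(f,f)_X=0$. The columns of $F^{t-1}(X)$ are independent, so $f=0$.
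\end{proof}

In particular, $|F^t|\le m$, so every run stops.

\section{Validity of gradient normalization}\label{sec:validity}
The validity theorem concerns any algorithm whose output has the following property.

\begin{definition}
A pair of finite sets $F\subset\ring$ and $G\subset\videal{X}$ is \textbf{degree-restriction compatible} if, for every $t\ge0$,
\begin{align}\label{eq:compatible}
\ring_{\le t}\subset\Span{F_{\le t}}+\ideal{G_{\le t}}
\quad\text{and}\quad
\videal{X}_{\le t}\subset\ideal{G_{\le t}}.
\end{align}
\end{definition}

\begin{theorem}[Validity; \citealp{kera2021monomial}]\label{thm:validity}
Let $(F,G)$ be degree-restriction compatible, and let $h\in\ring$ have degree $d\ge1$ and satisfy $\gn(h)=\bm{0}$. Then $h(X)\in\Span{F_{\le d-1}(X)}$. If $h\in\videal{X}$, then also $h\in\ideal{G_{\le d-1}}$.
\end{theorem}
\begin{proof}
The operator $\sum_kx_k\,\partial/\partial x_k$ multiplies each monomial by its degree (Euler's identity). Hence, for any $h\in\ring_{\le d}$,
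\begin{align}\label{eq:euler}
r:=h-\frac1d\sum_{k=1}^nx_k\frac{\partial h}{\partial x_k}\in\ring_{\le d-1}.
\end{align}
By hypothesis, each $\partial h/\partial x_k$ lies in $\videal{X}_{\le d-1}\subset\ideal{G_{\le d-1}}$. Thus $h-r\in\ideal{G_{\le d-1}}$ and $h(X)=r(X)$. Both claims follow by applying \eqref{eq:compatible} with $t=d-1$ to $r$.
\end{proof}

The two conclusions, for $h\in F$ and $h\in G$ respectively, are the conditions for the linear map $\gn$ to be a \textit{valid normalization mapping}. As in the original paper, the constant element of $F$ is not subject to normalization.

\section{Scaling consistency}\label{sec:consistency}
Fix $\alpha\ne0$, and let $\alpha X=\{\alpha\bm{x}_1,\ldots,\alpha\bm{x}_m\}$. A small example shows what is to be proved.

\begin{example}\label{ex:sign}
Let $X=\{-1,1\}\subset\bR$ and $\epsilon=0$. The algorithm returns $G=\{g\}$ on $X$ and $\widehat G=\{\widehat g\}$ on $\alpha X$, where
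\begin{align}
g=\pm\frac{x^2-1}{\sqrt8}\quad\text{and}\quad\widehat g=\pm\frac{x^2-\alpha^2}{\alpha\sqrt8}.
\end{align}
We have $\widehat g(x)=\alpha g(x/\alpha)$ when the same sign is chosen in both runs, and not otherwise. Scaling consistency is therefore a correspondence between runs. The original proof matches the choices of eigenvectors implicitly.
\end{example}

\begin{definition}
For $h\in\ring$, let $(Th)(\bm{x})=\alpha\,h(\bm{x}/\alpha)$.
\end{definition}

If $h^{(\tau)}$ is the degree-$\tau$ part of $h$, then $Th=\sum_\tau\alpha^{1-\tau}h^{(\tau)}$. Thus $Th$ is the polynomial that Kera and Hasegawa call \textit{$(1,\alpha)$-degree-wise identical} to $h$.

\begin{theorem}[Scaling consistency; \citealp{kera2021monomial}]\label{thm:consistency}
For every $\epsilon\ge0$ and any initial constants, the map
\begin{align}
(F_t,G_t)_{t\ge1}\longmapsto(TF_t,TG_t)_{t\ge1}
\end{align}
is a bijection from the runs on $(X,\epsilon)$ to the runs on $(\alpha X,|\alpha|\epsilon)$. In particular, the outputs $(F,G)$ and $(\widehat F,\widehat G)$ of corresponding runs satisfy the following.
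\begin{enumerate}
\item $|\widehat F|=|F|$ and $|\widehat G|=|G|$, and the same holds in each degree.
\item Each non-constant element of $\widehat F$ or $\widehat G$ is $(1,\alpha)$-degree-wise identical to the corresponding element of $F$ or $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
The map $T$ is a degree-preserving linear bijection of $\ring$. We have $(Th)(\alpha\bm{x})=\alpha h(\bm{x})$ and, by the chain rule, $(\nabla Th)(\alpha\bm{x})=\nabla h(\bm{x})$. Hence
\begin{align}\label{eq:three}
Th\cdot Tw=\alpha\,T(hw),\qquad (Th,Tw)_{\alpha X}=\alpha^2(h,w)_X,\qquad [Th,Tw]_{\alpha X}=[h,w]_X.
\end{align}
Take a run on $(X,\epsilon)$, and suppose that the computation on $(\alpha X,|\alpha|\epsilon)$, marked by hats, has produced $(TF_s,TG_s)$ for $1\le s<t$. Then $T$ maps $\Span{F^{t-1}}$ and $\Span{C_t^{\pre}\cup F^{t-1}}$ onto their hatted counterparts. Indeed, for $t=1$ these spaces are $\ring_{\le0}$ and $\ring_{\le1}$, and for $t\ge2$ the first identity shows that the spanning polynomials correspond up to nonzero scalars.

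By the second identity, $T$ preserves orthogonality, so $TW_t=\widehat W_t$. By the second and third, a family $(\lambda_i,h_i)$ satisfies \eqref{eq:forms} for $X$ if and only if $(\alpha^2\lambda_i,Th_i)$ satisfies it for $\alpha X$. Hence maximal families correspond. Since $\sqrt{\lambda_i}>\epsilon$ if and only if $\sqrt{\alpha^2\lambda_i}>|\alpha|\epsilon$, Lemma~\ref{lem:round} shows that $(TF_t,TG_t)$ is an admissible result of round $t$, and the two computations stop together. By induction, $T$ maps runs to runs. Replacing $\alpha$ by $1/\alpha$ gives the inverse map.
\end{proof}

\section{Further consequences}\label{sec:further}
\subsection{Translations and rotations}\label{sec:similarity}
Let $\varphi(\bm{x})=\alpha Q\bm{x}+\bm{b}$, where $Q$ is orthogonal and $\bm{b}\in\bR^n$, and put $Th=\alpha\,(h\circ\varphi^{-1})$. This is again a degree-preserving linear bijection, and
\begin{align}
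(Th)(\varphi(\bm{x}))=\alpha h(\bm{x}),\qquad(\nabla Th)(\varphi(\bm{x}))=Q\nabla h(\bm{x}).
\end{align}
Thus \eqref{eq:three} holds with $\varphi(X)$ in place of $\alpha X$. The proof of Theorem~\ref{thm:consistency} used nothing else about $T$, so $T$ maps the runs on $(X,\epsilon)$ bijectively to those on $(\varphi(X),|\alpha|\epsilon)$.

\subsection{Independence of the choice of eigenvectors}
We next compare runs whose choices have not been matched. Let $J$ be the set of polynomials that vanish on $X$ together with their gradients. It is an ideal by the product rule, and both forms are well defined on $\ring/J$.

\begin{proposition}\label{prop:choices}
Fix $(X,\epsilon)$. For every $t$ and $\lambda$, the polynomials produced in round $t$ with eigenvalue $\lambda$ form, modulo $J$, a $[\cdot,\cdot]_X$-orthonormal basis of a space that does not depend on the run. In particular, $|F_t|$ and $|G_t|$ do not depend on the run.
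\end{proposition}
\begin{proof}
We work with images in $\ring/J$. Suppose that $\Span{F_s}$ is independent of the run for all $s<t$, as it is for $s=0$. By \eqref{eq:space}, so is $W_t$, and hence so is
\begin{align}
U_\lambda=\{h\in W_t\mid(h,w)_X=\lambda[h,w]_X\text{ for all }w\in W_t\}.
\end{align}
The gradient form is positive definite on $U_\lambda$, because there $[h,h]_X=0$ forces $(h,h)_X=0$, so that $h=0$ in $\ring/J$. For $h\in U_\lambda$ and $w\in U_\mu$, we have $\lambda[h,w]_X=(h,w)_X=\mu[h,w]_X$, so these spaces are orthogonal when $\lambda\ne\mu$. A maximal family in \eqref{eq:forms} therefore consists of an orthonormal basis of each $U_\lambda$. Thus $\Span{F_t}=\sum_{\lambda>\epsilon^2}U_\lambda$, which completes the induction.
\end{proof}

Together with Theorem~\ref{thm:consistency}, this gives $|\widehat F_t|=|F_t|$ and $|\widehat G_t|=|G_t|$ for \textit{any} run on $(X,\epsilon)$ and \textit{any} run on $(\alpha X,|\alpha|\epsilon)$.

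\subsection{The exact case}
Kera and Hasegawa combine validity with the results of \citet{livni2013vanishing} and \citet{kera2019spurious} to conclude that the algorithm computes $\videal{X}$ when $\epsilon=0$. For completeness, we prove this directly by inserting \eqref{eq:euler} into the degree induction of \citet{livni2013vanishing}.

\begin{proposition}
For $\epsilon=0$, the output of every run is degree-restriction compatible. In particular, $\ideal{G}=\videal{X}$.
\end{proposition}
\begin{proof}
After the last round, put $F_t=G_t=C_t^{\pre}=\emptyset$ and $W_t=0$. Let $S_t=\Span{F^t}+\ideal{G^t}$. Since $\epsilon=0$, we have $G\subset\videal{X}$. The columns of $F(X)$ are independent, so $S_t\cap\videal{X}=\ideal{G^t}$. As $F^t\subset F_{\le t}$ and $G^t\subset G_{\le t}$, it suffices to prove $\ring_{\le t}\subset S_t$. This is clear for $t=0$; let $t\ge1$ and assume it for all smaller indices.

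Let $Z=\{h\in W_t\mid[h,h]_X=0\}$. The partial derivatives of $h\in Z$ lie in $\videal{X}_{\le t-1}\subset\ideal{G^{t-1}}$, so \eqref{eq:euler} with $d=t$ gives $h\in S_{t-1}$. Thus $h(X)$ both lies in and is orthogonal to $\Span{F^{t-1}(X)}$, and so it is zero. Both forms therefore descend to $W_t/Z$, where the gradient form is positive definite. By the spectral theorem, $F_t\cup G_t$ spans $W_t/Z$. Hence $W_t\subset S_t$, and $C_t^{\pre}\subset W_t+\Span{F^{t-1}}\subset S_t$.

This settles $t=1$. For $t\ge2$, the space $\ring_{\le t}$ is spanned by products of elements of $\ring_{\le1}$ and $\ring_{\le t-1}$. Modulo $\ideal{G^{t-1}}$, these are linear combinations of products $pq$ with $p\in F^1$ and $q\in F^{t-1}$. Each such $pq$ lies in $C_t^{\pre}$ or in $\ring_{\le t-1}$, and hence in $S_t$.
\end{proof}

\section{Conclusion}
The gradient-normalized VCA depends only on spans of products and on the value and gradient forms. Its scaling consistency reduces to the three identities in \eqref{eq:three}, and the validity of the normalization reduces to Euler's identity. The same description gives consistency under all similarities of $\bR^n$ and shows that the size of the output does not depend on the eigenvectors chosen.

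\end{document}
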